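# Sufficient and Necessary Conditions for the Identifiability of the Sequential DINA Model, and Their Computational Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Sequential DINA model describes items that are solved in steps, each step with its own attribute requirements. Lin and Xu (2024) gave a sufficient condition for its identifiability that uses only the first step of each item, together with a weaker necessary condition, and left the gap between them open. We give three easily checked conditions, based on the step at which each attribute enters each item, and show that they are necessary for every Q-matrix. They are also sufficient when the anchor items are cumulative and the steps within each other item are nested or disjoint. With cumulative anchors and arbitrary other items, they are sufficient and necessary for local identifiability. Finally, we prove that deciding identifiability for a general Q-matrix is NP-hard, even when no item has more than three score levels. Unless P = NP, no efficiently checkable condition can therefore close the gap for all Q-matrices.

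## 1. Introduction

Cognitive diagnosis models (CDMs) classify respondents by the skills they have mastered, using a Q-matrix that records which skills each task requires. A basic CDM is the DINA model (Junker and Sijtsma, 2001), in which a task can be completed reliably only with all of its skills. For items scored with partial credit, Ma and de la Torre (2016) introduced a sequential version in which each score category has its own row of the Q-matrix.

The parameters of such a model can be estimated consistently only if they are identifiable. For binary responses, Xu and Zhang (2016) obtained separate sufficient and necessary conditions, and Gu and Xu (2019) found the exact one. Culpepper (2019) and Fang, Liu and Ying (2019) gave sufficient conditions for general polytomous CDMs. More recently, Lin and Xu (2026) studied the different problem of identifying the Q-matrix itself from binary responses.

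The work closest to ours is Lin and Xu (2024). They settled the polytomous DINA model in which all categories of an item share one q-vector. For the Sequential DINA model, they showed that identifiability holds if the first categories alone satisfy the condition of Gu and Xu. They also proved weaker necessary conditions, and showed by examples that neither set of conditions is exact.

There are two difficulties in using the higher categories. A category is observed only for respondents who pass the preceding ones, so an earlier category can hide a later one. Moreover, categories of the same item cannot be combined like conditionally independent items, which is the basic operation in the binary theory.

This paper makes three contributions.

1. We give conditions E1–E3 that are necessary for every Q-matrix and strictly stronger than the known necessary conditions (Theorem 1).
2. We show that E1–E3 are sufficient and necessary for a broad class of designs, with any number of attributes and categories (Theorem 2 and Proposition 1). The sufficient condition of Lin and Xu (2024) follows as a special case.
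3. We show that the general problem is NP-hard (Theorem 3), in contrast with the binary DINA model. Hardness results for a different identifiability problem, that of hidden Markov models, appear in Zubia and Jansen (2026).

Section 2 sets up the model and recalls the known conditions. Section 3 states the results and illustrates them with examples. Section 4 discusses what remains open. The proofs are in the Supplementary Material.

## 2. Model Setup

We write $[m]=\{1,\dots,m\}$ and regard attribute profiles $\alpha$ and q-vectors as subsets of $[K]$. For $C\subseteq[K]$, let $\xi_C(\alpha)=1\{\alpha\supseteq C\}$, and let $\xi_k=\xi_{\{k\}}$. For a vector $x$, let $x^C=\prod_{k\in C}x_k$.

### 2.1 The Sequential DINA model

Item $j\in[J]$ has response $R_j\in\{0,\dots,H_j\}$. Its category $(j,l)$, $l\in[H_j]$, requires a nonempty set $q_{j,l}$ of attributes, and we display the item as $(q_{j,1},\dots,q_{j,H_j})$. Each category has parameters $0\le g_{j,l}<c_{j,l}\le1$, denoted $\beta^-_{j,l}$ and $\beta^+_{j,l}$ by Lin and Xu (2024). The model is

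$$
P(R_j\ge l\mid\alpha)=t_{j,l}(\alpha):=\prod_{h\le l}S_{j,h}(\alpha),\qquad S_{j,h}=g_{j,h}+(c_{j,h}-g_{j,h})\,\xi_{q_{j,h}},
$$

with $t_{j,0}=1$. Responses are independent given $\alpha$, and every profile has probability $p_\alpha>0$. Knowing the distribution of the responses is equivalent to knowing the moments

$$
P(R_j\ge r_j\text{ for all }j)=\sum_\alpha p_\alpha\prod_j t_{j,r_j}(\alpha).\tag{1}
$$

**Identifiability.** Two parameter sets $\theta=(c,g,p)$ and $\bar\theta$ are *equivalent* if $p=\bar p$ and $t_{j,l}=\bar t_{j,l}$ for all $j,l$. This means that all their parameters agree, except for any $g_{j,l}$ that is undefined because its conditioning event has probability zero. The model is *identifiable* if any two parameter sets with the same response distribution are equivalent. It is *locally identifiable* if every $\theta$ has a neighborhood in which each $\bar\theta$ with the same distribution as $\theta$ is equivalent to $\theta$.

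### 2.2 Existing conditions

Let $Q^1$ be the submatrix of first categories. Lin and Xu (2024, Theorem 2) proved identifiability under the following conditions.

- **S1.** $Q^1$ contains an identity matrix.
- **S2.** Each attribute is required by at least three first categories.
- **S3.** After the identity rows are removed, the columns of $Q^1$ are distinct.

They showed that S1 is necessary, as are the following two conditions.

- **S2\*.** Each attribute is required by at least three categories, from at least two items.
- **S3\*.** After the identity rows of $Q^1$ are removed, the columns of $Q$ are distinct.

## 3. Identifiability

### 3.1 The entry matrix and necessary conditions

Let $A_{j,l}=q_{j,1}\cup\dots\cup q_{j,l}$ and $A_{j,0}=\emptyset$. Category $(j,l)$ *introduces* the attributes in $q_{j,l}\setminus A_{j,l-1}$. It *links* attribute $k$ if it requires $k$ and introduces some attribute other than $k$. An item links $k$ if one of its categories does.

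**Condition E1.** After renumbering the items, $q_{k,1}=\{k\}$ for every $k\in[K]$.

This is S1. We call items $1,\dots,K$ the *anchors*, and abbreviate $c_k=c_{k,1}$ and $g_k=g_{k,1}$. With $\min\emptyset=\infty$, the $J\times K$ *entry matrix* $L$ is

$$
L_{jk}=\begin{cases}\min\{l:k\in q_{j,l}\},&j\ne k,\\ \min\{l:(k,l)\text{ links }k\},&j=k.\end{cases}
$$

**Condition E2.** Each attribute is required either by at least three items, or by exactly two items that both link it.

**Condition E3.** The columns of $L$ are distinct.

**Theorem 1.** *For every Q-matrix, conditions E1–E3 are necessary for local identifiability, and hence for identifiability.*

**Remark 1.** Conditions E1–E3 imply S2\* and S3\*. Indeed, an anchor that links its own attribute requires it in two categories, and two attributes that violate S3\* have equal columns in $L$. The converse fails. The designs in Examples 8 and 9 of Lin and Xu (2024) are

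$$
(\{1\}),\ (\{2\}),\ (\{2\}),\ (\{1,2\},\{1\})\qquad\text{and}\qquad(\{1\}),\ (\{2\}),\ (\{1,2\},\{1\}),\ (\{1,2\}).
$$

Both satisfy S1, S2\* and S3\*. The first violates E2 and the second violates E3.

### 3.2 Sufficient and necessary conditions

An item is *cumulative* if each category that introduces an attribute contains every earlier category of the item. It is *non-crossing* if each such category contains, or is disjoint from, each earlier category. Neither definition restricts the categories that introduce nothing.

Binary items, items with a constant q-vector, and items with increasing q-vectors are cumulative. An item whose q-vectors are pairwise nested or disjoint is non-crossing, whereas $(\{1,2\},\{2,3\})$ is not.

**Theorem 2.** *Suppose that E1 holds and the anchors are cumulative.*

*(a) The model is locally identifiable if and only if E2 and E3 hold.*

*(b) If the other items are non-crossing, the model is identifiable if and only if E2 and E3 hold.*

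In two further cases, no assumption on the form of the items is needed.

**Proposition 1.** *If $K\le2$, or if $Q^1$ contains two disjoint identity matrices, then E1–E3 are sufficient and necessary for identifiability.*

Theorem 2 also gives a sufficient condition for arbitrary designs. A *truncation* of $Q$ keeps an initial segment of the categories of each item, and may drop whole items.

**Corollary 1.** *The model is identifiable if some truncation of $Q$ satisfies E1–E3 and has cumulative anchors and non-crossing items.*

Keeping only the first categories turns E1–E3 into S1–S3, so Corollary 1 contains Theorem 2 of Lin and Xu (2024). Proposition 1 covers their Examples 10 and 11. The next two examples show what the higher categories add.

**Example 1.** Let $J=K\ge4$, and let item $k$ be $(\{k\},\{k,k+1,k+2\})$, with indices modulo $K$. Each attribute is required by three items. Column $k$ of $L$ equals $2$ in rows $k,k-1,k-2$ and is infinite elsewhere, so the model is identifiable. Thus $K$ items scored $0,1,2$ suffice for $K$ attributes. This is the minimum allowed by E1, whereas S1–S3 require more than $K+\log_2K$ items.

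**Example 2.** Consider the items $(\{1\},\{1,2\})$, $(\{2\})$, $(\{1,2\})$ and $(\{2\})$. Attribute 1 is required only by items 1 and 3, and both link it. The columns of $L$ are $(2,\infty,1,\infty)$ and $(2,\infty,1,1)$. The model is therefore identifiable although one attribute is measured by only two items, which is impossible with binary responses.

### 3.3 General Q-matrices

Neither structural assumption in Theorem 2(b) can be removed. We begin with the assumption on the anchors. The same example shows that the bound $K\le2$ in Proposition 1 is sharp.

**Example 3.** The items $(\{1\},\{2,3\})$, $(\{2\},\{1,3\})$, $(\{3\})$ and $(\{1,2,3\})$ are non-crossing and satisfy E1–E3. Set all $c_{j,l}=\bar c_{j,l}=1$, and let

$$
(g_1,g_2,g_3)=(\tfrac13,\tfrac13,\tfrac23),\qquad(\bar g_1,\bar g_2,\bar g_3)=(\tfrac23,\tfrac23,\tfrac13).
$$

Set the other guessing parameters to zero, and take the following proportions.

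| $\alpha$ | ∅ | 1 | 2 | 3 | 12 | 13 | 23 | 123 |
|---|---|---|---|---|---|---|---|---|
| $20p_\alpha$ | 1 | 2 | 2 | 2 | 7 | 2 | 2 | 2 |
| $20\bar p_\alpha$ | 2 | 1 | 1 | 10 | 2 | 1 | 1 | 2 |

For each $I\subseteq[3]$, the probability that all anchors in $I$ score zero is $(1-g)^IP(\alpha\cap I=\emptyset)$. It has the same value under both parameter sets. Every moment (1) that involves a second category or item 4 equals $p_{123}$, $p_{123}+g_1p_{23}$ or $p_{123}+g_2p_{13}$. These agree as well, so the model is not identifiable.

Crossing items have a stronger effect.

**Theorem 3.** *It is NP-hard to decide whether a given Q-matrix yields an identifiable Sequential DINA model. This holds even for Q-matrices that satisfy E1–E3, have binary anchors, and have $H_j\le2$ for all $j$. It also holds when the parameters are restricted to $0<g_{j,l}<c_{j,l}<1$.*

**Remark 2.** By Theorem 2(a), all the Q-matrices in Theorem 3 are locally identifiable. The difficulty comes entirely from distant parameter values that give the same distribution.

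## 4. Discussion

For the designs in Theorem 2(b) and Proposition 1, the gap left by Lin and Xu (2024) is closed by conditions that can be checked in polynomial time. For test construction, the results suggest using cumulative anchors and keeping the steps within each other item nested or disjoint. Conditions E1–E3 then describe exactly what is required.

We do not give an exact condition for all Q-matrices, and by Theorem 3 none can be checked in polynomial time unless P = NP. Other tractable classes may exist. Like the necessity results of Lin and Xu (2024), Theorem 1 refers to the full parameter space, and its proof uses zero guessing parameters. The minimal conditions under strictly positive guessing, and for generic identifiability, are not determined here.

## A. Supplementary Material

Section A.1 proves Theorem 1. Section A.2 reduces identifiability to the guessing parameters of the anchors. Section A.3 proves the results of Section 3.2, and Section A.4 proves Theorem 3.

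### A.1 Proof of Theorem 1

**Necessity of E1.** We repeat the argument of Lin and Xu (2024). If no first category equals $\{k\}$, set all $g_{j,1}=0$. Profiles $\emptyset$ and $\{k\}$ then score zero on every item, so probability can be moved between them without changing the distribution.

For the other two conditions, take the attributes independent, with $\pi_k=P(k\in\alpha)\in(0,1)$. Unless stated otherwise, set $g_{j,l}=0$ and $c_{j,l}=1$.

Consider an initial segment of item $j$ in which no category links $k$, and suppose that $m$ of its categories require $k$. To *soften* the segment at $k$, choose $0=\eta_0<\eta_1<\dots<\eta_m<1$ and give the $i$-th of these categories the guessing parameter $(1-\eta_i)/(1-\eta_{i-1})$. Every other attribute in the segment is introduced by a category that does not require $k$, and this category has zero guessing. Hence, within the segment,

$$
t_{j,l}=\xi_{A_{j,l}\setminus\{k\}}\,\bigl(1-\eta_i(1-\xi_k)\bigr),\tag{2}
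$$

where $i$ is the number of categories up to $l$ that require $k$.

**Necessity of E2.** If E2 fails for $k$, then $k$ is required by an item $j'$ and by at most one other item $j$, which does not link $k$. Soften all of item $j$ at $k$, if $j$ exists. In item $j'$, set $c=\kappa\in(0,1)$ at the category that introduces $k$.

By (2) and independence, each moment (1) is a factor free of $(\pi_k,\kappa,\eta)$ times $1$, $1-\eta_i(1-\pi_k)$ or $\kappa\pi_k$. We can vary $\pi_k$ continuously while keeping $\kappa\pi_k$ and all $\eta_i(1-\pi_k)$ fixed. The model is thus not locally identifiable.

**Necessity of E3.** Suppose that columns $k$ and $k'$ of $L$ agree. Soften the categories $l<L_{kk}$ of item $k$ at $k$, with parameters $\eta_i$. Soften the categories $l<L_{k'k'}$ of item $k'$ at $k'$, with parameters $\eta_i'$.

Because the columns agree, the first segment does not require $k'$ and the second does not require $k$. Outside these segments, $t_{j,l}=\xi_{A_{j,l}}$, and $A_{j,l}$ contains both attributes or neither. The moments therefore depend on $(\pi_k,\pi_{k'},\eta,\eta')$ only through

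$$
\pi_k\pi_{k'},\qquad\eta_i(1-\pi_k),\qquad\eta_i'(1-\pi_{k'}).
$$

Again $\pi_k$ can vary continuously with these quantities fixed. ∎

### A.2 Reduction to the anchors

Throughout this section, E1 and E2 hold, and $\theta$ and $\bar\theta$ give the same distribution. A *statistic* $F$ is a function of the responses. We write $f$ and $\bar f$ for its conditional means given $\alpha$ under $\theta$ and $\bar\theta$. Conditional means multiply across distinct items. Put

$$
Y_{j,l}=1\{R_j\ge l\},\qquad D_{j,l}(x)=Y_{j,l}-xY_{j,l-1}.
$$

The conditional mean of $D_{j,l}(x)$ under $\theta$ is $t_{j,l-1}(S_{j,l}-x)$. These statistics are a sequential form of the $T$-matrix row transformations of Xu and Zhang (2016) and Xu (2017). We often denote a category by a single letter.

We use two observations. First, $t_{j,l}(\alpha)>0$ exactly when $\alpha\supseteq Z$, where $Z\subseteq A_{j,l}$ is the union of the $q_{j,h}$ with $h\le l$ and $g_{j,h}=0$. The second is the following rule.

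**Ratio rule.** Let $F$ be a statistic that does not involve item $j$. Suppose that $ft_{j,l-1}$ and $\bar f\bar t_{j,l-1}$ are nonnegative and not identically zero. If both vanish outside $\{\alpha\supseteq q_{j,l}\}$, then $c_{j,l}=\bar c_{j,l}$. If both vanish on that set, then $g_{j,l}=\bar g_{j,l}$. In each case the common value is $\mathbb E[FY_{j,l}]/\mathbb E[FY_{j,l-1}]$.

**Lemma 1.** *For every $k\in[K]$, $c_k=\bar c_k$.*

*Proof.* By symmetry, suppose that $c_k>\bar c_k$. Let $a=(j,l)$, with $j\ne k$, be a category that requires $k$. The statistic $(c_k-Y_{k,1})D_a(g_a)$ has conditional mean zero under $\theta$. Hence, for every $F$ that involves neither item $j$ nor item $k$,

$$
\sum_\alpha\bar p\,(c_k-\bar S_{k,1})\,\bar t_{j,l-1}\,(\bar S_a-g_a)\,\bar f=0.\tag{3}
$$

The factor $c_k-\bar S_{k,1}$ is strictly positive. Taking $F=1$ shows that $\bar g_a<g_a$, since otherwise all terms are nonnegative and the term $\alpha=[K]$ is positive. It follows that:

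(∗) For no such $F$ is $\bar f\bar t_{j,l-1}$ nonnegative, not identically zero, and zero on $\{\alpha\supseteq q_a\}$.

Suppose that $a$ can be chosen to link $k$, so that it introduces some $i\ne k$. Then $i\ne j$, because an anchor introduces its own attribute alone. Now $F=\bar c_i-Y_{i,1}$ contradicts (∗).

Otherwise, by E2, two distinct items $j,j'\ne k$ require $k$. Let $a=(j,l)$ introduce $k$, let $\{\alpha\supseteq Z\}$ be the support of $\bar t_{j,l-1}$, and put $W=q_a\setminus Z$. Then $k\in W$. For any $i\in W\setminus\{j,k\}$, the statistic $\bar c_i-Y_{i,1}$ contradicts (∗). Two cases remain.

*Case 1: $W=\{k\}$.* Let $b$ be a category of item $j'$ that requires $k$. Taking $F=D_b(\bar g_b)$ in (3) gives $\bar c_a=g_a$. With $F=1$, the left side of (3) is then strictly negative, a contradiction.

*Case 2: $j\le K$ and $W=\{j,k\}$.* Let $b$ be the first category of item $j'$ that meets $W$, and let $O=[K]\setminus\{j,k,j'\}$. For $\alpha\supseteq O$, the conditional mean of $D_b(\bar g_b)$ under $\bar\theta$ has the form $\phi\,\xi_{q_b\cap W}$. Here $\phi\ge0$ depends only on whether $j'\in\alpha$ and is positive if $j'\in\alpha$. If $j'>K$, then $\phi$ is a positive constant.

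In either case, some affine function $F'$ of $Y_{j',1}$ has conditional mean $\phi$ under $\bar\theta$. Take

$$
F=\bigl(F'-D_b(\bar g_b)\bigr)\prod_{i\in O}D_{i,1}(\bar g_i).
$$

Then $\bar f$ is a positive multiple of $\xi_O\,\phi\,(1-\xi_{q_b\cap W})$. This function is nonnegative, vanishes when $\alpha\supseteq q_a$, and is positive at $[K]\setminus W\supseteq Z$. This contradicts (∗). ∎

**Lemma 2.** *If $(j,l)$ introduces an attribute and is not the first category of an anchor, then $g_{j,l}=\bar g_{j,l}$.*

*Proof.* Let $(j,l)$ introduce $i$. Then $i\ne j$, and both $t_{j,l-1}$ and $\bar t_{j,l-1}$ are positive at $[K]\setminus\{i\}$. By Lemma 1, the ratio rule applies with $F=c_i-Y_{i,1}$. ∎

**Lemma 3.** *If $g_k=\bar g_k$ for all $k\in[K]$, then $\theta$ and $\bar\theta$ are equivalent.*

*Proof.* Products of the $Y_{k,1}$, $k\in[K]$, have the same conditional means under both parameter sets, and these means span all functions of $\alpha$. Hence $p=\bar p$. Multiplying these products by $Y_{j,l}$ gives $t_{j,l}=\bar t_{j,l}$ for $j>K$.

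For $j\le K$, suppose inductively that $t_{j,l-1}=\bar t_{j,l-1}$, with support $\{\alpha\supseteq Z\}$. Write $a=(j,l)$. The function

$$
t_{j,l}-\bar t_{j,l}=(c_a-\bar c_a)\,t_{j,l-1}\xi_{q_a}+(g_a-\bar g_a)\,t_{j,l-1}(1-\xi_{q_a})
$$

has mean zero under $p$. Each of its two terms has constant sign, so it suffices to show that one of them vanishes.

- If $q_a\subseteq Z$, the second term vanishes.
- If $q_a\setminus Z$ contains some $i\ne j$, the ratio rule with $F=c_i-Y_{i,1}$ gives $g_a=\bar g_a$.
- If $q_a\setminus Z=\{j\}$, take a category $b$ of another item that introduces attribute $j$. By Lemma 2, the ratio rule with $F=D_b(g_b)$ gives $c_a=\bar c_a$. ∎

### A.3 Proofs of Theorem 2, Proposition 1 and Corollary 1

Necessity follows from Theorem 1. For sufficiency, we keep the assumptions of Section A.2. Put

$$
\lambda_k=\frac{c_k-\bar g_k}{c_k-g_k}>0,\qquad u_k=1-\lambda_k.
$$

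By Lemma 3, it is enough to show that $u=0$. Call a pair $(\nu,\bar\nu)$ of real functions of $\alpha$ *matched* if

$$
\sum_{\alpha\cap I=\emptyset}\nu(\alpha)=\lambda^I\sum_{\alpha\cap I=\emptyset}\bar\nu(\alpha)\qquad\text{for all }I\subseteq[K].\tag{4}
$$

Equivalently, $\nu=M\bar\nu$ with $M=\bigotimes_k\begin{pmatrix}\lambda_k&0\\u_k&1\end{pmatrix}$, that is,

$$
\nu(\alpha)=\lambda^{[K]\setminus\alpha}\sum_{\gamma\subseteq\alpha}u^{\alpha\setminus\gamma}\,\bar\nu(\gamma).\tag{5}
$$

The next lemma lets us combine the categories of a non-crossing item, even when no statistic of that item has conditional mean $\xi_{A_{j,l}}$.

**Lemma 4.** *Let item $j>K$ be non-crossing. There are constants $\mu_{j,l}>0$, with $\mu_{j,0}=1$ and depending only on the parameters of item $j$, with the following property. If $(t_{j,l}\nu,\bar t_{j,l}\bar\nu)$ is matched for all $0\le l\le H_j$, then so is $(\xi_{A_{j,l}}\nu,\ \mu_{j,l}\xi_{A_{j,l}}\bar\nu)$.*

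*Proof.* Drop the index $j$. Put $\nu_l=t_l\nu$ and $\bar\nu_l=\bar t_l\bar\nu$, so that $\nu_l=M\bar\nu_l$. Let $\Xi_C$ denote multiplication by $\xi_C$, and let $\tilde\Xi_C=M\Xi_CM^{-1}$. The operator $\tilde\Xi_C$ acts only on the tensor factors in $C$. It therefore commutes with multiplication by any function of the attributes outside $C$.

Call $C$ *good at $l$* if $\Xi_C\nu_l=\mu\tilde\Xi_C\nu_l$ for a constant $\mu>0$ that depends only on the item parameters. We have four rules.

1. A disjoint union of sets that are good at $l$ is good at $l$, because the operators of disjoint sets commute.
2. If $C$ is good at $l-1$ and $C\cap q_l=\emptyset$, then $C$ is good at $l$. To see this, multiply the identity by $S_l$.
3. If $q_l\subseteq C$, then $C$ is good at $l$ if and only if it is good at $l-1$. Indeed, $\Xi_C\nu_l=c_l\Xi_C\nu_{l-1}$ and $\tilde\Xi_C\nu_l=M\Xi_C\bar\nu_l=\bar c_l\tilde\Xi_C\nu_{l-1}$.
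4. If category $l$ introduces an attribute, then $q_l$ is good at $l-1$. Indeed, $g_l=\bar g_l$ by Lemma 2, so

$$
(c_l-g_l)\Xi_{q_l}\nu_{l-1}=\nu_l-g_l\nu_{l-1}=M(\bar\nu_l-g_l\bar\nu_{l-1})=(\bar c_l-g_l)\tilde\Xi_{q_l}\nu_{l-1}.
$$

Partition $A_l$ into the connected components of the hypergraph with edges $q_1,\dots,q_l$. We show by induction on $l$ that each component is good at $l$. Components disjoint from $q_l$ are covered by rule 2.

Let $C$ be the component that contains $q_l$. If category $l$ introduces nothing, then $C$ is a union of earlier components and is good at $l-1$ by rule 1. Otherwise, the non-crossing property gives $C=q_l$, which is good at $l-1$ by rule 4. In both cases rule 3 shows that $C$ is good at $l$.

By rule 1, $A_l$ is good at $l$. Repeated use of rule 3 shows that it is good at $0$, which is the assertion. ∎

**Proof of Theorem 2.** Let $B_{j,l}=\{k:L_{jk}\le l\}$. For $j>K$, this set is $A_{j,l}$.

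For a cumulative anchor $j$, either $B_{j,l}=\emptyset$, or $B_{j,l}=A_{j,l}=q_{j,h}$, where $h\ge2$ is the last category up to $l$ that introduces an attribute. In the second case, Lemma 2 shows that both conditional means of $D_{j,h}(g_{j,h})$ are positive multiples of $\xi_{B_{j,l}}$. So item $j$ has a statistic $V_{j,l}$ whose conditional means are $\xi_{B_{j,l}}$ under $\theta$ and $\mu_{j,l}\xi_{B_{j,l}}$ under $\bar\theta$, with $\mu_{j,l}>0$. If $B_{j,l}=\emptyset$, take $V_{j,l}=1$ and $\mu_{j,l}=1$.

Let $F=\prod_jF_j$, where $F_j$ is any statistic of item $j$ for $j>K$, and a linear combination of the $V_{j,l}$ for $j\le K$. We claim that

$$
(pf,\ \bar p\bar f)\text{ is matched.}\tag{6}
$$

By linearity, assume that $F_j=V_{j,r_j}$ for $j\le K$. If $I$ contains some $j$ with $B_{j,r_j}\ne\emptyset$, then $j\in B_{j,r_j}$ and both sides of (4) are zero. Otherwise $F$ involves no item in $I$. The two sides of (4) are then the expectations of $F\prod_{k\in I}(c_k-Y_{k,1})/(c_k-g_k)$ under $\theta$ and $\bar\theta$. This proves (6).

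Note also that, by E2, every column of $L$ has at least two finite entries.

*Part (a).* Fix $k$. For each $j$ with $l=L_{jk}<\infty$, take $F_j=D_{j,l}(c_{j,l})$ if $j>K$ and $F_j=V_{j,l}-1$ if $j\le K$. For exactly one such $j$, use instead $D_{j,l}(\bar c_{j,l})$ or $V_{j,l}-\mu_{j,l}$, respectively. Take $F_j=1$ for the remaining items.

There are at least two nontrivial factors, so $f([K])=\bar f([K])=0$. Equations (6) and (5) at $\alpha=[K]$ give

$$
\sum_i u_i\,\bar p_{[K]\setminus\{i\}}\,\bar f([K]\setminus\{i\})=O(\|u\|^2).
$$

Consider a sequence $\bar\theta\to\theta$ of parameter sets with the same distribution as $\theta$. Then $u\to0$, $\mu_{j,l}\to1$, and the coefficient of $u_i$ tends to a limit $G_{ki}$.

If $L_{ji}>L_{jk}$ for some $j$, the factor from item $j$ vanishes in the limit, so $G_{ki}=0$. For $i=k$, each nontrivial limiting factor is $-1$ or $(g_{j,l}-c_{j,l})\,t_{j,l-1}([K]\setminus\{k\})$, so $G_{kk}\ne0$. By E3, coordinatewise comparison of the columns of $L$ is a partial order on the attributes. In a linear extension of this order, $G$ is triangular, and hence invertible. Since $Gu=o(\|u\|)$, we have $u=0$ eventually along the sequence. Lemma 3 completes the proof of (a).

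*Part (b).* Apply (6) to all products $\prod_{j\le K}V_{j,r_j}\prod_{j>K}Y_{j,r_j}$. Then apply Lemma 4 to items $K+1,\dots,J$ in turn, each time absorbing the factors of the other items into $(\nu,\bar\nu)$. We find that, for every $r$,

$$
\Bigl(p\,\xi_{B_r},\ \bar p\,\xi_{B_r}\prod_j\mu_{j,r_j}\Bigr)\text{ is matched},\qquad B_r=\bigcup_jB_{j,r_j}.\tag{7}
$$

Fix $j$ and put $r_i=H_i$ for $i\ne j$. Then $B_r=[K]$ for every value of $r_j$, and so $p_{[K]}=\bar p_{[K]}\prod_i\mu_{i,r_i}$. Hence $\mu_{j,l}=\mu_{j,0}=1$ for all $j$ and $l$, and $p_{[K]}=\bar p_{[K]}$.

The last step adapts the ordering of columns used by Gu and Xu (2019). Suppose that $U=\{k:u_k\ne0\}$ is nonempty. Choose $k\in U$ whose column of $L$ is coordinatewise maximal among those of $U$, and put $r_j=\min(L_{jk}-1,H_j)$. Then $k\notin B_r$. For any other $i\in U$, maximality and E3 give a row $j$ with $L_{ji}<L_{jk}$, so $i\in B_r$.

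The factors of $M$ outside $U$ are identity matrices, so multiplication by $\xi_{[K]\setminus U}$ preserves matched pairs. By (7), the pair $(p\,\xi_{[K]\setminus\{k\}},\ \bar p\,\xi_{[K]\setminus\{k\}})$ is therefore matched. At $\alpha=[K]$, equation (5) reads

$$
p_{[K]}=\bar p_{[K]}+u_k\,\bar p_{[K]\setminus\{k\}}.
$$

Thus $u_k=0$, a contradiction. ∎

**Proof of Proposition 1.** Suppose first that there are two disjoint sets of anchors. Lemma 2, applied with the second set as the anchors, identifies the parameters $g_k$ of the first set. Lemma 3 then applies.

Now let $K\le2$. Every item is non-crossing, so by Theorem 2 we may assume that $K=2$ and that anchor 1 is not cumulative. It then introduces attribute 2 at a category $a$ with $q_a=\{2\}$. This item links neither attribute, so by E2 each attribute is required by at least three items.

Let $b$ introduce attribute 2 in a non-anchor item. The ratio rule with $F=D_b(g_b)$ gives $c_a=\bar c_a$. With $F=-D_a(c_a)$, it then gives $g_2=\bar g_2$. If anchor 2 is not cumulative either, the same argument gives $g_1=\bar g_1$.

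Otherwise, let categories $d$ and $d'$ introduce attribute 1 in items $j>2$ and $j'\notin\{1,j\}$, respectively. If $j'=2$, then $q_{d'}=\{1,2\}$, and we take $F=D_{d'}(g_{d'})$. If $j'>2$, we take $F=D_{d'}(g_{d'})D_{2,1}(g_2)$. In both cases the ratio rule gives $c_d=\bar c_d$. Both conditional means of $-D_d(c_d)D_{2,1}(g_2)$ are then positive at $\alpha=\{2\}$ and zero elsewhere. Hence $g_1=\bar g_1$, and Lemma 3 applies. ∎

**Proof of Corollary 1.** The truncated responses follow the Sequential DINA model of the truncated matrix, so Theorem 2(b) identifies every $g_k$. The full matrix inherits E1 and E2, and Lemma 3 applies. ∎

### A.4 Proof of Theorem 3

We first give a criterion for non-identifiability. Suppose that the anchors are binary and that every other item has two categories. A *selection* $r\in\{0,1,2\}^{\{K+1,\dots,J\}}$ picks category $r_j$ of each non-anchor item $j$, or no category if $r_j=0$. Let $q_r$ be the union of the selected q-vectors.

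**Lemma 5.** *Give each attribute a sign. Suppose that for every selection $r$ there are disjoint pairs in $[K]\setminus q_r$, each with one attribute of each sign, such that any two unselected non-anchor categories, equal or not, contain one of these pairs in common. Then the model is not identifiable, even under $0<g_{j,l}<c_{j,l}<1$.*

*Proof.* Set $c_k=\bar c_k=3/4$. Set $(g_k,\bar g_k)=(1/4,1/2)$ for positive attributes and $(1/2,1/4)$ for negative ones. Then $\lambda_k$ is $1/2$ or $2$, respectively, and $u_k\ne0$. Give every non-anchor category $g=1/3$ and $c=2/3$ in both parameter sets.

For $j>K$, the functions $1,t_{j,1},t_{j,2}$ have the same span as

$$
\phi_{j,1}=\xi_{q_{j,1}},\qquad\phi_{j,2}=(1+\xi_{q_{j,1}})\,\xi_{q_{j,2}},\qquad\phi_{j,0}=1-\phi_{j,1}-\phi_{j,2}.
$$

Put $\phi_r=\prod_{j>K}\phi_{j,r_j}$. These functions sum to one, and $\phi_r(\alpha)=0$ unless $\alpha\supseteq q_r$. Since the anchors are binary, (4) shows that the two distributions agree if $(p\phi_r,\bar p\phi_r)$ is matched for every $r$. It is enough to find positive functions $p,\bar p$ with this property, because they then have equal sums and can be normalized.

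Let $\mathcal Z$ be the set of profiles that contain both q-vectors of some non-anchor item. Let $\mathcal C_r$ be the set of profiles that contain the q-vectors of the categories selected by $r$ and of no other non-anchor category. These sets partition the profiles, and outside $\mathcal Z$ the function $\phi_r$ is the indicator of $\mathcal C_r$.

*Claim.* For each $r$ there is a matched pair $(\nu_r,\bar\nu_r)$ whose members are both positive on $\mathcal C_r$ and both equal to $\phi_r$ elsewhere.

Given the claim, put $p=\sum_r\nu_r$ and $\bar p=\sum_r\bar\nu_r$. Then $p=1$ on $\mathcal Z$ and $p=\nu_r$ on $\mathcal C_r$. Hence $p>0$ and $p\phi_r=\nu_r$. The same holds for $\bar p$, and the lemma follows.

To prove the claim, we use functions supported on $\{\alpha\supseteq q_r\}$ and index them by subsets of $\Omega=[K]\setminus q_r$. For such functions, matching is equation (5) with $\Omega$ in place of $[K]$.

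Let $\mathcal U$ consist of the subsets of $\Omega$ that, for some unselected non-anchor category $a$, contain all the given pairs lying in $q_a$. Let $\mathcal D$ consist of the other subsets. Then $\mathcal D\subseteq\mathcal C_r$. By hypothesis, any two members of $\mathcal U$ intersect. Thus $\mathcal U^*=\{\Omega\setminus\alpha:\alpha\in\mathcal U\}$ is disjoint from $\mathcal U$. It is also closed under taking subsets.

*Step 1: a matched pair equal to $\phi_r$ on $\mathcal U$.* Set $\bar\nu=\phi_r$ on $\mathcal U$ and $\bar\nu=0$ outside $\mathcal U\cup\mathcal U^*$. By (5), the requirement $M\bar\nu=\phi_r$ on $\mathcal U$ is a square linear system for the values of $\bar\nu$ on $\mathcal U^*$. Up to nonzero row and column factors, its matrix has entries

$$
1\{\gamma\cap\gamma'=\emptyset\}=\sum_{\delta\in\mathcal U^*}1\{\delta\subseteq\gamma\}\,(-1)^{|\delta|}\,1\{\delta\subseteq\gamma'\},\qquad\gamma,\gamma'\in\mathcal U^*.
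$$

This classical factorization (cf. Wilf, 1968) writes the matrix as a product of two unitriangular matrices and an invertible diagonal matrix. The system is therefore solvable.

*Step 2: a matched pair that is zero on $\mathcal U$ and positive on $\mathcal D$.* Order the subsets of one of the given pairs as $\emptyset,\{+\},\{-\},\{+,-\}$. By (4), both

$$
\bigl((1,3,1,0),\ (1,1,3,0)\bigr)\qquad\text{and}\qquad\bigl((0,0,0,1),\ (0,0,0,1)\bigr)
$$

are matched. For a single attribute, $((1,2),(2,1))$ is matched if its sign is positive, and $((2,1),(1,2))$ is matched if its sign is negative.

Tensor products of matched pairs are matched. So, for any collection of the given pairs, there is a matched pair of functions that are positive on the sets containing exactly those pairs, and zero elsewhere. Membership in $\mathcal D$ depends only on which pairs a set contains. Summing over the collections that occur in $\mathcal D$ completes this step.

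Adding a large multiple of the pair from Step 2 to the pair from Step 1 proves the claim. On $\mathcal U\cap\mathcal C_r$, both functions equal $\phi_r=1$. ∎

**The reduction.** Satisfiability of formulas in conjunctive normal form is NP-complete (Cook, 1971). Let $\Phi$ have $n$ variables and $m$ nonempty clauses. After adding two unit clauses on fresh variables, we may assume that no literal lies in every clause. Add $N$ *auxiliary* variables that occur in no clause, where

$$
\binom N5\ge2m^2(2n+2N)^4.
$$

Some $N=O(n+m^2)$ satisfies this inequality.

A *pattern* is a triple $\tau=(C,x,y)$, where $C$ is a clause and $x,y$ are literals of any of the $n+N$ variables. The literals of $\tau$ are $x$, $y$ and those of $C$. A *label* is a triple $(\tau,\tau',s)$ of two patterns and a sign. By the choice of $N$, we can assign to each label its own five-element set of auxiliary variables.

For each $i\in\mathbb Z_3$ and each of the $n+N$ variables $v$, create an item with first category $\langle i,v\rangle$ and second category $\langle i,\neg v\rangle$. These items form *copy $i$*.

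The attributes form three blocks $X_0,X_1,X_2$. Block $X_i$ consists of the tuples $(i,\tau,\tau',s,\sigma)$, where $(\tau,\tau',s)$ is a label and $\sigma$ contains one literal of each of the five variables assigned to it. This attribute has sign $s$. It is required by its own binary anchor and by exactly the following categories:

$$
\langle i,x\rangle\ \ (x\in\sigma),\qquad\langle i+1,x\rangle\ \ (x\text{ a literal of }\tau),\qquad\langle i+2,x\rangle\ \ (x\text{ a literal of }\tau').
$$

The construction takes polynomial time, and E1 and E2 clearly hold. The attributes of $X_i$ are exactly those required by no item of an original variable in copy $i$. Within $X_i$, the rows of $L$ for the auxiliary items of copy $i$ determine $\sigma$, and $\sigma$ determines the label. Hence E3 holds.

Moreover, every category introduces an attribute. For $\langle i,x\rangle$, take an attribute of $X_{i-1}$ whose first pattern is $(C,x,x)$, where $C$ does not contain the negation of $x$.

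We show that the model is identifiable if and only if $\Phi$ is satisfiable.

**Unsatisfiable formulas.** Fix a selection $r$. In each copy $i$ the selected literals form a partial assignment, so some clause $C_i$ has no selected literal. For each $i$ and each label, fix one choice of $\sigma$ that contains no literal selected in copy $i$. For each $(i,\tau,\tau')$, pair the two resulting attributes of opposite signs. These pairs are disjoint, and we keep those that avoid $q_r$.

Given two unselected non-anchor categories, choose a copy $i$ that contains neither. Let $\tau$ have clause $C_{i+1}$, and use its two free positions for the literals of whichever given categories lie in copy $i+1$. Fill any unused position with a literal of $C_{i+1}$. Choose $\tau'$ in the same way for copy $i+2$.

The pair indexed by $(i,\tau,\tau')$ avoids $q_r$ and lies in both given categories. By Lemma 5, the model is not identifiable, even under $0<g_{j,l}<c_{j,l}<1$.

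**Satisfiable formulas.** Let $\theta$ and $\bar\theta$ give the same distribution. By Lemma 2, they have the same guessing parameters in all non-anchor categories. Fix $i$ and a satisfying assignment. Let $F$ be the product of $D_a(g_a)$ over the categories $a=\langle i,x\rangle$, where $x$ ranges over the true literals of the $n$ original variables.

These categories belong to distinct items and together cover $[K]\setminus X_i$. Their items require no attribute of $X_i$. Hence $f$ and $\bar f$ are positive multiples of $\xi_{[K]\setminus X_i}$.

Consider the anchors of $X_i$ and those auxiliary items of copy $i$ that require an attribute of $X_i$. For any statistic $F'$ of these items, the ratio $\mathbb E[FF']/\mathbb E[F]$ is the expectation of $F'$ given $\alpha\supseteq[K]\setminus X_i$. This conditional distribution is therefore the same under $\theta$ and $\bar\theta$. It is the distribution of a Sequential DINA model on $X_i$, with positive proportions, the same item parameters, and q-vectors $q_{j,l}\cap X_i$.

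In this smaller model, the anchors are binary, and the two categories of every other item are nonempty and disjoint. Each attribute is required by six items, and distinct attributes have distinct sets $\sigma$. Thus E1–E3 hold, and Theorem 2(b) gives $g_k=\bar g_k$ for all $k\in X_i$.

This holds for each of the three blocks, so $\theta$ and $\bar\theta$ are equivalent by Lemma 3. The model is thus identifiable on the full parameter space, and hence also under $0<g_{j,l}<c_{j,l}<1$. ∎
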